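# A Short Completeness Proof for the W-operator in Inverse Resolution

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A resolution step derives a clause from two parent clauses. Inverse resolution, brought into first order learning by Muggleton and Buntine [6], goes from derived clauses back to possible parents. A V-operator undoes one step, and a W-operator undoes two steps that have a parent in common. Rouveirol and Puget [9] extended the operators of [6] to non-unit clauses. Bioch and van der Laag [2] discuss the incompleteness of the early algorithms.

Nienhuys-Cheng [7] constructed a W-operator and proved it complete. Given clauses R₁, R₂ and a number n, it finds all triples (C₁, C₂, C₃) such that R₁ is a resolvent of C₁ and C₂, R₂ is a resolvent of C₂ and C₃, and C₂ has at most n+1 literals. Resolution may here use any unifier. For this statement to cover a unit clause C₂, the operator must be allowed to start from empty sets of literals, which the wording of [7] excludes (see 4.3). This article gives a simpler proof of the theorem for the same operator, including that boundary case when empty sets are allowed.

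The only earlier proof known to us is that of [7]. Write C₂ = L₂ ∨ C₂′, where L₂ is the literal resolved on. That proof has four stages.

1. It obtains a supremum S of two instances of C₂′ by generalizing a theorem of Plotkin [8] (see also Reynolds [10]).
2. It factors the two substitutions through S, on the variables of C₂′.
3. It renames variables apart.
4. It extends the substitutions to the variables occurring only in L₂, and checks that the factorizations still hold.

Our proof takes the supremum of the two instances of *the whole of* C₂, with L₂ included. The first literal of the result is the literal that the operator has to guess, and the rest is S. Two fixed substitutions recover both instances, whatever the clauses are. Stages 2–4 are therefore unnecessary. As a by-product, the operator need not search over extensions of substitutions.

For the supremum we use Huet's recursive operation [4], which is explained in [5]; see [1, 3] for later work on this operation and its relatives. The operation and its properties in 3.2 are classical. We prove them, in two short inductions, so that no outside result is assumed. That the parts of a supremum are suprema of the corresponding parts goes back to [8]. Our contribution is the use of these facts to remove stages 2–4, which would all remain if one only replaced Plotkin's proof by Huet's in stage 1.

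Chapter 2 defines the operators. Chapter 3 treats the supremum. Chapter 4 states the construction of [7] and proves its completeness.

## 2 V- and W-operators

### 2.1 Preliminaries

We work in a countable first order language with infinitely many variables. Constants are function symbols of arity 0. The complement of a literal L is written ~L. A *substitution* maps variables to terms and acts on all variables simultaneously. We allow it to move infinitely many variables; only finitely many of its values matter for a given expression.

A *clause* is a finite set of literals. A *clausal form* is a finite list of literals, written with ∨, in which repetitions are allowed. A form C *represents* the clause [C] consisting of its literals. Two literals are *compatible* if they agree in predicate and sign. Two forms are compatible if they have equal length and their literals are compatible place by place.

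A form E is a *generalization* of a form C, written E ≥ C, if Eσ = C for some substitution σ.

Following [7], a clause R is a *resolvent* of L₁ ∨ C₁′ and L₂ ∨ C₂′ if there are substitutions θ₁, θ₂ with

L₁θ₁ = ~L₂θ₂ and R = [C₁′θ₁] ∪ [C₂′θ₂].

To resolve two clauses on chosen literals, list each without repetitions, with the chosen literal first, and apply this definition.

### 2.2 V-operator

The V-operator of [7] starts from R and L₁ ∨ C₁′. It chooses θ₁ with [C₁′θ₁] ⊆ R and a form U with R − [C₁′θ₁] ⊆ [U] ⊆ R. It then returns the generalizations of ~L₁θ₁ ∨ U. As observed there, every second parent C₂ = L₂ ∨ C₂′ is found, because U = C₂′θ₂ gives ~L₁θ₁ ∨ U = C₂θ₂. The same choice will serve for the outer clauses of a W.

### 2.3 W-operator

Let R₁, R₂ be clauses. A *solution* for (R₁, R₂) is a triple of forms Cᵢ = Lᵢ ∨ Cᵢ′, i = 1, 2, 3, for which there are substitutions θ₁, θ₂, μ₂, μ₃ satisfying

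(W1) L₁θ₁ = ~L₂θ₂ and R₁ = [C₁′θ₁] ∪ [C₂′θ₂],

(W2) L₃μ₃ = ~L₂μ₂ and R₂ = [C₃′μ₃] ∪ [C₂′μ₂].

```
   C₁          C₂          C₃
     \        /  \        /
   θ₁ \   θ₂ /    \ μ₂   / μ₃
       \    /      \    /
         R₁          R₂
```

A W-operator is *complete* if it finds every solution in clauses, up to variable names and the choice of representing forms. By the last sentence of 2.1, it is enough to find every solution in forms.

## 3 Supremum of clausal forms

### 3.1 Definition and uniqueness

**3.1.1 Definition.** A *supremum* of forms C and D is a common generalization S of C and D such that E ≥ S for every common generalization E.

**3.1.2 Remark.** Two suprema S, S′ of the same pair differ only in variable names. Indeed, Sσ = S′ and S′τ = S for some σ, τ, so στ fixes the variables of S. Hence σ maps these variables injectively to variables, and S′ = Sρ for a permutation ρ of all variables.

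### 3.2 Huet's operation

**3.2.1 Definition.** Fix a bijection (s,t) ↦ z⟨s,t⟩ from the pairs of terms to the variables. Both sets are countably infinite. For terms s and t put

- s ⊔ t = f(s₁ ⊔ t₁, …, sₖ ⊔ tₖ), if s = f(s₁, …, sₖ) and t = f(t₁, …, tₖ) with k ≥ 0;
- s ⊔ t = z⟨s,t⟩, in all other cases.

For compatible literals apply ⊔ argument by argument, keeping the predicate and sign. For compatible forms apply it literal by literal. For substitutions θ, μ define the substitution θ ⊔ μ by x(θ ⊔ μ) = xθ ⊔ xμ. Finally, define substitutions π₁, π₂ by

z⟨s,t⟩π₁ = s, z⟨s,t⟩π₂ = t.

Notice that x ⊔ x = z⟨x,x⟩ for a variable x. No variable is copied from the input, so the variables z⟨s,t⟩ do not have to be new.

**3.2.2 Proposition.**

(a) If s and t are two terms, two compatible literals or two compatible forms, then (s ⊔ t)π₁ = s and (s ⊔ t)π₂ = t.

(b) If e is a term, literal or form, then eθ ⊔ eμ = e(θ ⊔ μ) for all substitutions θ, μ.

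In particular, C ⊔ D is a supremum of any two compatible forms C and D.

**Proof.** All operations act componentwise on literals and forms, so it suffices to prove (a) and (b) for terms.

(a) Use induction on s. If s ⊔ t = z⟨s,t⟩, the claim is the definition of π₁ and π₂. Otherwise

(s ⊔ t)π₁ = f(…, (sᵢ ⊔ tᵢ)π₁, …) = f(…, sᵢ, …) = s,

and likewise for π₂.

(b) Use induction on e. For a variable the claim is the definition of θ ⊔ μ. For e = f(e₁, …, eₖ),

eθ ⊔ eμ = f(…, eᵢθ ⊔ eᵢμ, …) = f(…, eᵢ(θ ⊔ μ), …) = e(θ ⊔ μ).

By (a), C ⊔ D generalizes C and D. If Eθ = C and Eμ = D, then E(θ ⊔ μ) = C ⊔ D by (b), so E ≥ C ⊔ D. ∎

## 4 Completeness of W-operators

**4.1 Construction** (Nienhuys-Cheng [7, chapter 6]). Given clauses R₁, R₂ and n ≥ 1, output all triples (C₁, C₂, C₃) obtainable as follows.

1. Choose non-empty compatible forms C, D of length at most n with [C] ⊆ R₁ and [D] ⊆ R₂.
2. Find a supremum S of C and D. Let α, β be the substitutions on the variables of S with Sα = C and Sβ = D.
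3. Choose a literal L.
4. Choose C₂ ≥ L ∨ S.
5. Choose extensions α′, β′ of α, β to the variables of L ∨ S. Choose forms U, V with R₁ − [C] ⊆ [U] ⊆ R₁ and R₂ − [D] ⊆ [V] ⊆ R₂. Choose C₁ ≥ ~Lα′ ∨ U and C₃ ≥ ~Lβ′ ∨ V.

Steps (6)–(9) of [7] are the loops over subsets, orderings and repetitions of literals. Here they are expressed by the word "choose".

As in [7], it does not matter which supremum step (2) returns. By 3.1.2 any other one is Sρ for a permutation ρ, and the choices Lρ, ρ⁻¹α′, ρ⁻¹β′ then give the same outputs.

**4.2 Theorem.** Construction 4.1 outputs every solution for (R₁, R₂) in which C₂ has length between 2 and n+1. If step (1) admits empty forms, it also outputs every solution in which C₂ has length 1. Both statements remain true if one always takes S = C ⊔ D, α′ = π₁ and β′ = π₂.

**Proof.** Given a solution as in 2.3, choose

C = C₂′θ₂, D = C₂′μ₂, L = L₂θ₂ ⊔ L₂μ₂, U = C₁′θ₁, V = C₃′μ₃.

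Two instances of one literal or form are compatible. So L is defined, and C, D are compatible forms of the same length as C₂′. By (W1) and (W2) we have R₁ = [U] ∪ [C] and R₂ = [V] ∪ [D], which gives the inclusions required in steps (1) and (5).

By 3.2.2, S = C ⊔ D is a supremum with Sπ₁ = C and Sπ₂ = D. We may therefore take α′ = π₁ and β′ = π₂. Now 3.2.2(b) gives the first line below, and 3.2.2(a) with (W1) and (W2) gives the other two:

L ∨ S = C₂θ₂ ⊔ C₂μ₂ = C₂(θ₂ ⊔ μ₂),

~Lπ₁ ∨ U = ~L₂θ₂ ∨ C₁′θ₁ = C₁θ₁,

~Lπ₂ ∨ V = ~L₂μ₂ ∨ C₃′μ₃ = C₃μ₃.

Thus step (4) can choose C₂, and step (5) can choose C₁ and C₃. ∎

**4.3 Remark.** The proviso about empty forms cannot be dropped. For R₁ = {P(a)} and R₂ = {Q(a)}, the forms

C₁ = ~T(a) ∨ P(a), C₂ = T(a), C₃ = ~T(a) ∨ Q(a)

are a solution, but step (1) has no non-empty compatible pair to choose. The proof in [7] also starts from C₂′θ₂ and C₂′μ₂, so it needs the same proviso.

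**4.4 Remark.** The three forms generalized in the proof have exactly the lengths of C₂, C₁ and C₃. If limits are also placed on the sizes of C₁ and C₃, as [7] suggests, the theorem therefore holds for the solutions within those limits. If step (1) is required to use length exactly n, first repeat a literal of a non-empty C₂′ until it has that length. This changes neither [C₂] nor (W1), (W2).

**4.5 Example.** Let R₁ = {P(a), Q(c)} and R₂ = {P(b), Q(d)}. Consider the solution

C₁ = ~T(a,c) ∨ Q(c), C₂ = T(x,y) ∨ P(x), C₃ = ~T(b,d) ∨ Q(d),

where θ₂ = {x/a, y/c}, μ₂ = {x/b, y/d}, and θ₁, μ₃ are the identity. The proof gives

L ∨ S = T(z⟨a,b⟩, z⟨c,d⟩) ∨ P(z⟨a,b⟩), Lπ₁ = T(a,c), Lπ₂ = T(b,d).

The variable y occurs only in the literal resolved on. An argument by extension must treat it separately and keep it out of S. For instance, S = P(y) would force yα = a, and α could not then be extended by y/c. In the proof above, x and y are handled by the same formula.

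## 5 Conclusion and future work

The completeness of the W-operator of [7], with empty forms admitted for a unit middle clause, follows from the two identities of 3.2.2 applied to the whole middle clause. Identity (b) yields C₂, and identity (a) yields C₁ and C₃. The same identities prove that the supremum exists, and the fixed substitutions π₁, π₂ replace the choice of extensions in step (5).

The literal in step (3) still ranges over an infinite set. Which restrictions on it retain the solutions that are useful for learning is a separate question, not treated here.
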